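# APP: A Streaming Federated Buffer Needs No Prediction Oracle Exactly When Its States Form a Nonobtuse Simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

In streaming Federated Learning (FL), a client trains on a bounded buffer that should stay fresh and also represent a target mixture of $M$ latent states. Recent work steers this buffer with a prediction oracle. We ask when prediction can help at all, measuring a buffer by its squared gradient bias plus a multiple of its mean age. The answer is geometric. If the state gradients are the vertices of a simplex with no obtuse dihedral angle, then Age-Priced Projection (APP), which predicts nothing, is as good as every clairvoyant policy at every step of every stream. For every other configuration of distinct gradients and every small enough price of age, foresight is strictly valuable, even on i.i.d. streams with a known law. We also quantify this value. If the bias is approximated within $1\pm\epsilon$ by that of a nonobtuse simplex, foresight is worth at most a factor $1/(1-\epsilon^2)$, and this constant is sharp. For unrestricted geometry, its worst-case value lies between $M-2$ and $M$ on i.i.d. streams and is unbounded on three-state Markov chains.

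## 1 Introduction

FL (McMahan et al., 2017) increasingly runs on devices that collect more data than they can store. When the environment moves between latent states, such a device faces an irreversible choice. Keeping samples from an absent state makes its buffer stale, while evicted samples cannot be replaced until that state returns.

SFedPO (Anonymous, n.d.) approaches this choice with an oracle that estimates how often each state occurs. Its Distribution-guided Data Sampling (DDS) rule converts the estimate into replacement ratios, and its analysis bounds the damage caused by oracle errors. That analysis concerns one family of rules, so it leaves open whether the buffer problem itself calls for prediction.

Irreversibility suggests that it does, as in paging, where knowing the future is a large advantage. We therefore ask: *for which collections of states can any oracle, even one that reveals the entire future, improve the buffer, and by how much?*

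Our answer depends on the angles between the state gradients, which scalar heterogeneity bounds do not record. We prove three results.

- **An exact characterization.** Foresight is worthless for all streams and all prices of age if and only if the states form a nonobtuse simplex (Theorem 1). In that case APP is optimal at every step.
- **A sharp robustness bound.** Within distortion $\epsilon$ of a nonobtuse simplex, the worst-case value of foresight is exactly $1/(1-\epsilon^2)$ (Theorem 2).
- **A prophet inequality.** On i.i.d. streams, an exact frequency oracle suffices to come within a factor $M$ of clairvoyance in every geometry. No online policy can guarantee a factor below $M-2$ (Theorem 3).

## 2 Related Works

Three lines of research are relevant.

**Streaming Federated Learning.** Marfoq et al. (2023) analyze FL with limited memory, and Wang et al. (2023) bound the distribution discrepancy of several cache update rules. Zhao & Liang (2026) control admission and retention for stationary data, with regret measured against a benchmark free of sampling costs. SFedPO is the closest work and supplies our latent-state model. To our knowledge, none of these works identifies an optimal buffer policy or bounds the value of knowing future states.

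**Substitutes and Myopic Policies.** The principle that substitutability makes myopic decisions optimal goes back to Ignall & Veinott (1969) in inventory theory. Murota & Shioura (2004) connect quadratic M-convex functions with Laplacian-type matrices, and Fiedler (2011) identifies graph Laplacians with nonobtuse simplices. The monotonicity behind Theorem 1(a) belongs to this theory, and we prove it only for completeness. What we add is the reduction of buffer management to that monotonicity, the converse for every other geometry, and the quantitative bounds.

**The Value of Advance Information.** Kessel et al. (2022) compare online and offline long-run rewards when selling perishable goods. Saurav (2026) uses supermodularity to characterize when advance information is worthless in a resource acquisition problem. These are analogous questions, but their models do not contain a buffer with a convex cost on its composition.

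## 3 Problem Formulation

### 3.1 Modeling the Buffer

A client observes an exogenous stream of states $m_1,m_2,\ldots\in\{1,\ldots,M\}$, with $M\ge2$. Its buffer is always full and is sampled uniformly for training. Let $\Delta$ be the probability simplex, and let $W_t\in\Delta$ list the share of each state in the buffer after step $t$. Only state $m_t$ supplies new samples, so a trajectory is *feasible* if

$$W_{t,j}\le W_{t-1,j}\qquad\text{for all } j\ne m_t. \tag{1}$$

The client chooses $W_0$. DDS is the special case $W_t=(1-\alpha_{m_t})W_{t-1}+\alpha_{m_t}e_{m_t}$. Constraint (1) also permits the client to choose which states to evict.

The *age* of a state starts at $A_{0,j}=1$, resets to $1$ on each visit, and otherwise grows by one:

$$A_t=A_{t-1}+\mathbf 1-A_{t-1,m_t}\,e_{m_t}. \tag{2}$$

A client can renew its samples from the current state without changing $W_t$. The least possible mean age of its buffer is therefore $A_t^\top W_t$.

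### 3.2 Cost and the Value of Foresight

The learning objective is $F=\sum_m w_mF_m$ for a target $w\in\Delta$. In the descent inequality of SFedPO (its Eq. (46)), buffers enter through a weighted sum of per-client squared gradient biases, so we study a single client. Given vectors $g_1,\ldots,g_M$ in a Euclidean space, write $\|x\|_g=\|\sum_m x_mg_m\|$ and define

$$\Phi(W)=\|W-w\|_g^2,\qquad c_t(W)=\Phi(W)+\lambda A_t^\top W,\qquad \lambda>0. \tag{3}$$

With $g_m=\nabla F_m(\mathbf x)$, the term $\Phi$ is the squared bias at the model $\mathbf x$. It is independent of $\mathbf x$ when the $F_m$ are quadratics with a common Hessian, and every configuration $g$ arises in this way.

The age term plays the role of SFedPO's sampling budget $\alpha=\sum_m\pi_m\alpha_m$. On an i.i.d. stream with law $\pi$, the stationary mean age $a$ of DDS satisfies $a=(1-\alpha)a+1$, so $a=1/\alpha$. Fixing the budget thus fixes the mean age, and $\lambda$ is its price.

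A policy is *online* if $W_t$ depends only on $m_1,\ldots,m_t$ and an independent random seed. It may know the law of the stream, which includes having an exact frequency oracle. A *clairvoyant* policy may depend on the whole stream. Both kinds obey (1). Let

$$J=\limsup_{H\to\infty}\frac1H\sum_{t=1}^H\mathbb E\,c_t(W_t),$$

and let $J_{\rm on}$ and $J_{\rm cl}$ be its infima over the two classes. The **value of foresight** is $\rho=J_{\rm on}/J_{\rm cl}\ge1$.

## 4 Theoretical Analysis

This section determines when $\rho=1$. We make one nondegeneracy assumption.

**Assumption 1.** *The vectors $g_m$ are distinct, and $w_m>0$ for every $m$.*

**Definition 1.** *The states form a* nonobtuse simplex *if the $g_m$ are affinely independent and every interior dihedral angle of their convex hull is at most $\pi/2$. Two distinct points always qualify.*

The condition is easy to test. For affinely independent states, let $L$ be the pseudoinverse of the Gram matrix of the centered vectors $g_m-\frac1M\sum_jg_j$. If $\theta_{ij}$ is the angle between the facets opposite $g_i$ and $g_j$, then

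$$L_{ij}=-\sqrt{L_{ii}L_{jj}}\cos\theta_{ij}.$$

Hence the simplex is nonobtuse exactly when $L_{ij}\le0$ for all $i\ne j$. In that case $L$ is the Laplacian of a connected weighted graph whose effective resistances are $\|g_i-g_j\|^2$ (Fiedler, 2011).

**Theorem 1** (When foresight is worthless)**.** *Under Assumption 1, the following dichotomy holds.*

*(a) If the states form a nonobtuse simplex, then for every $\lambda>0$ and every stream, the minimizers $W_t=\arg\min_{W\in\Delta}c_t(W)$ form a feasible trajectory. In particular, $\rho=1$.*

*(b) Otherwise, there is $\lambda_0=\lambda_0(g,w)>0$ such that $\rho>1$ for every $\lambda<\lambda_0$ and every i.i.d. stream with full support.*

*Proof.* Appendix B. □

To see the mechanism, regard $\lambda A_{t,j}$ as the price of state $j$. By (2), each step raises all prices equally, which does not move the minimizer, and then lowers the price of the current state. In a nonobtuse simplex, lowering one price never raises the optimal share of another state, so the client never misses anything it has evicted. An obtuse angle makes two states complementary. A long visit to one then calls for extra samples of the other, and these must have been kept in advance.

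## 5 The APP Framework

Theorem 1 suggests a rule that we now extend to general geometries.

**Age-Priced Projection (APP).** Fix a nonobtuse reference simplex $g'$, taking $g'=g$ when possible. At each step, update the ages by (2) and compute

$$W_t=\arg\min_{W\in\Delta}\ \|W-w\|_{g'}^2+\lambda A_t^\top W. \tag{4}$$

Trim each absent state $j$ to the share $W_{t,j}$, and fill the rest of the buffer with new samples. This is feasible by Theorem 1(a) applied to $g'$. A buffer with $D$ slots can keep $\lfloor DW_{t,j}\rfloor$ samples of each absent state, which preserves feasibility and has $\ell_1$ error below $2M/D$.

**Implementation with an Approximate Geometry.** The true geometry may be obtuse or only approximately known. The resulting loss is of second order in the distortion.

**Theorem 2** (Robustness to obtuse angles)**.** *Let $0<\epsilon<1$, and suppose that a nonobtuse simplex $g'$ satisfies*

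$$(1-\epsilon)\|x\|_g^2\le\|x\|_{g'}^2\le(1+\epsilon)\|x\|_g^2\qquad\text{whenever }\mathbf 1^\top x=0. \tag{5}$$

*(a) At every step of every stream, APP satisfies*

$$c_t(W_t)\le\frac1{1-\epsilon^2}\min_{W\in\Delta}c_t(W).$$

*(b) The supremum of $\rho$ over such instances is exactly $1/(1-\epsilon^2)$. It is approached with three states, a Markov stream, and one step of lookahead.*

*Proof.* Appendix C. □

Part (a) holds step by step, so it also covers gradients that change during training, provided (5) persists. For a given simplex, the best reference can be found by a semidefinite program: minimize $\kappa$ over Laplacians $L'$ with $L\preceq L'\preceq\kappa L$. Rescaling gives $\epsilon=(\kappa-1)/(\kappa+1)$, so the factor is the classical Kantorovich constant $(\kappa+1)^2/(4\kappa)$. For a triangle with obtuse angle $\theta$, we obtain $\rho\le1/\sin^2\theta$.

**Implementation with a Frequency Oracle.** Letting $\epsilon\to1$ shows that $\rho$ is unbounded on three-state Markov chains. On i.i.d. streams it is bounded, and the oracle of SFedPO is enough to achieve the bound. Replace each age by its stationary mean and hold the constant composition

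$$W^\circ\in\arg\min_{W\in\Delta}\ \Phi(W)+\lambda\sum_m W_m/\pi_m. \tag{6}$$

**Theorem 3** (Prophet inequality)**.** *Consider i.i.d. streams whose law $\pi$ has full support.*

*(a) For every $g$, $w$ and $\lambda$, the policy (6) has $J\le M\,J_{\rm cl}$. Hence $\rho\le M$.*

*(b) For every $M\ge4$, the supremum of $\rho$ is at least $M-2$, even over instances with $g_m\in\mathbb R^2$.*

*Proof.* Appendix D. □

If the oracle estimates each $\pi_m$ within a factor $\zeta$, the objective in (6) changes by at most that factor, and the guarantee becomes $\zeta^2M$.

## 6 Case Studies

The following comparisons are analytical; we report no numerical experiments.

**The SFedPO surrogate.** SFedPO bounds the bias by $G\|W-w\|_2^2$ in its Eq. (55). This is the geometry of a regular simplex. For this surrogate, no oracle can improve on

$$W_{t,m}=\mathrm{ReLU}\Big(w_m-\frac{\lambda}{2G}A_{t,m}+b_t\Big),$$

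where $b_t$ makes the shares sum to one.

For example, take $G=1$ and an i.i.d. stream with $\pi=w$ uniform. DDS with any common ratio $\alpha$ costs

$$\frac{\alpha}{2-\alpha}\Big(1-\frac1M\Big)+\frac\lambda\alpha\ge\sqrt\lambda .$$

APP costs at most $\lambda M$, by comparison with $W=w$. This gap comes from selective eviction and requires no prediction.

**Routes.** Let the states be $M\ge3$ stops along a route, with $\|g_i-g_j\|^2=|i-j|^\beta$. For $\beta=1$, these are the resistances of a path, so knowing the itinerary is worthless. For $1<\beta\le2$, they violate the triangle inequality that effective resistances satisfy, so Theorem 1(b) applies. With three stops and $\beta=3/2$, the largest angle has cosine $1-\sqrt2$, and $\rho<1.21$ on every stream.

**Label shift.** If states differ only in their class proportions, their gradients lie in the convex hull of the class gradients. With more states than classes, they are affinely dependent, and Theorem 1(b) applies. The experiments of SFedPO use 60 states and at most 10 classes. At the population level, its experiments and its surrogate therefore lie on opposite sides of the dichotomy.

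## 7 Conclusions

A streaming buffer can always dispense with foresight exactly when its states form a nonobtuse simplex. The worst-case value of foresight is $1/(1-\epsilon^2)$ near such a simplex, and $M-O(1)$ over all i.i.d. instances.

These results concern the cost (3), and they do not assert corresponding gaps in test accuracy. They assume observed states, selective eviction, a linear price of age, and no separate charge for writes. The gap proved in Theorem 1(b) can be very small, and the extremal examples in Theorems 2 and 3 are ill-conditioned. The exact constant in Theorem 3 remains open.

## References

Anonymous. SFedPO: Streaming federated learning with a prediction oracle under temporal shifts. Manuscript under double-blind review, n.d.

M. Fiedler. *Matrices and Graphs in Geometry*. Cambridge University Press, 2011.

J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

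E. Ignall and A. F. Veinott, Jr. Optimality of myopic inventory policies for several substitute products. *Management Science*, 15(5), 1969.

K. Kessel, A. Saberi, A. Shameli, and D. Wajc. The stationary prophet inequality problem. In *ACM EC*, 2022.

O. Marfoq, G. Neglia, L. Kameni, and R. Vidal. Federated learning for data streams. In *AISTATS*, 2023.

B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*, 2017.

K. Murota and A. Shioura. Quadratic M-convex and L-convex functions. *Advances in Applied Mathematics*, 33(2), 2004.

K. Saurav. The price of online resilience in resource acquisition. arXiv:2612.44189, 2026.

H. Wang, J. Bian, and J. Xu. On the local cache update rules in streaming federated learning. *IEEE Internet of Things Journal*, 11(6), 2023.

Z. Zhao and B. Liang. Adaptive data admission and retention for streaming federated learning. arXiv:2607.23987, 2026.

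# Appendix

## A Notations and Technical Lemmas

### A.1 Notations

Let $V=\{x\in\mathbb R^M:\mathbf 1^\top x=0\}$. On $V$, we write $\|\cdot\|$ for $\|\cdot\|_g$ and $\langle\cdot,\cdot\rangle$ for its bilinear form. Put $W(R)=\sum_{m\in R}W_m$ and $\Phi_{\max}=\max_\Delta\Phi$.

For affinely independent states, $L$ has kernel $\mathbb R\mathbf 1$ and range $V$, and

$$\langle La,x\rangle=a^\top x\qquad(a\in\mathbb R^M,\ x\in V). \tag{7}$$

Completing the square on the hyperplane $\mathbf 1^\top W=1$ gives

$$c_t(W)=\|W-z_t\|^2+\text{const}_t,\qquad z_t=w-\tfrac\lambda2LA_t. \tag{8}$$

The examples in Appendices C and D place $w$ on the boundary of $\Delta$. This does not affect the suprema. Indeed, $\Phi$ depends continuously on $w$, uniformly in $W$, and $J_{\rm cl}\ge\lambda$, so $\rho$ is continuous in $w$.

### A.2 Lemmas

**Lemma 1** (Steering)**.** *Let the next states be $s_1,\ldots,s_n$, all distinct. Suppose $W,W'\in\Delta$ satisfy $W'_j\le W_j$ for every other state $j$. Then a feasible path leads from $W$ to $W'$ in these $n$ steps and stays within $\ell_1$ distance $\|W'-W\|_1$ of $W$.*

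*Proof.* Let $B=\min(W,W')$ coordinatewise and $D=W'-B$. Then $D\ge0$ is supported on the listed states and has mass $\frac12\|W'-W\|_1$. After step $k$, hold

$$B+\sum_{l<k}D_{s_l}e_{s_l}+\Big(\sum_{l\ge k}D_{s_l}\Big)e_{s_k}.$$

Only coordinate $s_k$ can increase at step $k$, and the last point is $W'$. Both $W$ and each point of the path exceed $B$ by a nonnegative vector with the same mass as $D$, which gives the distance bound. □

In particular, the *sweep* $C=(1,\ldots,M)$ allows a move between any two compositions.

For a word $\sigma$ of length $n$, compute ages as if $\sigma$ followed a sweep. A *trajectory on $\sigma$* has an arbitrary $W_1\in\Delta$ and obeys (1) afterwards. Let $\mathrm{OPT}_k$ be the least total cost of a trajectory on the first $k$ letters. Define the *conflict* of $\sigma$ by

$$\chi(\sigma)=\min_{\text{trajectories}}\ \max_{k\le n}\Big[\sum_{t\le k}c_t(W_t)-\mathrm{OPT}_k\Big].$$

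**Lemma 2** (Conflict gives value)**.** *Suppose $\lambda(n+2M)\le1$ and $\chi(\sigma)\ge2M(\Phi_{\max}+1)+1$. Then every i.i.d. stream with $\pi_{\min}=\min_m\pi_m>0$ satisfies*

$$J_{\rm on}-J_{\rm cl}\ge\frac{\pi_{\min}^{\,n+3M}}{n+3M}.$$

*Proof.* Fix an online policy and divide time into windows of length $n+3M$. Condition on the seed and on the history before a window. This determines the trajectory that the policy would follow on $\sigma$ if the window began with $CC\sigma$. Choose a prefix $\sigma'$ on which that trajectory exceeds the optimum by at least $\chi(\sigma)$.

With conditional probability at least $\pi_{\min}^{\,n+3M}$, the window begins with $CC\sigma'C$. Being online, the policy then incurs this excess on $\sigma'$. A clairvoyant copies the policy except on this event, when it does the following:

1. During the second sweep, it steers to the first point of an optimal trajectory on $\sigma'$.
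2. It follows that trajectory through $\sigma'$.
3. During the last sweep, it steers back to the online policy's composition.

All ages during these steps are at most $n+2M$, so each of the $2M$ steering steps costs at most $\Phi_{\max}+1$. The net saving is at least $1$. Summing over windows proves the claim. □

## B Proof of Theorem 1

### B.1 Nonobtuse Simplices

Adding a multiple of $\mathbf 1$ to the age vector does not change the minimizer. By (2), it suffices to compare the minimizers $W,W'$ for two vectors $A'\le A$ that differ only in coordinate $m$. We must show that $W'_j\le W_j$ for $j\ne m$.

By (7), the KKT conditions read $2(W-w)+L(\lambda A-\nu)=0$, with $\nu\ge0$ and $\nu_jW_j=0$. Setting $u=(\lambda A-\nu)/2$ gives

$$W=w-Lu,\qquad u_j\le\lambda A_j/2,\quad\text{with equality if }W_j>0.$$

Define $u'$ likewise and put $d=u'-u$. Since $L$ is a Laplacian,

$$W'_j-W_j=-(Ld)_j=\sum_{k\ne j}|L_{jk}|(d_k-d_j). \tag{9}$$

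We claim that $d\le0$. Otherwise, let $j$ attain the positive maximum of $d$. Then $u_j<u'_j\le\lambda A_j/2$, so $W_j=0$ and the left side of (9) is nonnegative. Hence every neighbor of $j$ also attains the maximum. By connectivity every state does, which gives $W=0$, a contradiction.

Now let $j\ne m$. If $W'_j=0$, there is nothing to prove. Otherwise $u'_j=\lambda A_j/2\ge u_j$, so $d_j=0$, and (9) gives $W'_j\le W_j$. This proves (a).

For (b), Lemma 2 reduces the task to finding words $\sigma_\lambda$ of length $o(1/\lambda)$ with $\chi(\sigma_\lambda)\to\infty$ as $\lambda\to0$. There are two cases.

### B.2 Simplices with an Obtuse Angle

Suppose $L_{ij}>0$ for some $i\ne j$. Let $h=\lceil\lambda^{-3/4}\rceil$, and let $\sigma_\lambda$ consist of $2h$ copies of $i$. Along this word, (8) gives

$$z_t=z_1+(t-1)\xi,\qquad \xi=\tfrac\lambda2Le_i,\qquad z_1=w+O(\lambda).$$

**A relaxed optimum.** For $n\in\{h,2h\}$, let $\mathcal K_n$ be the set of length-$n$ sequences in the hyperplane $\mathbf 1^\top W=1$ whose coordinates other than $i$ are nonincreasing. Nonnegativity is not imposed. Let $X^{(n)}$ minimize $\sum_{t\le n}\|X_t-z_t\|^2$ over this closed convex set. The set is invariant under adding a fixed vector of $V$ to every term, so

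$$\sum_{t\le n}\big(X^{(n)}_t-z_t\big)=0. \tag{10}$$

Replacing one term by an adjacent term preserves membership in $\mathcal K_n$. By optimality, adjacent errors $\|X^{(n)}_t-z_t\|$ therefore differ by at most $\|\xi\|$. Comparison with the constant sequence $z_1$ shows that some error is at most $n\|\xi\|$. Thus all errors are at most $2n\|\xi\|$, and $X^{(n)}_t=w+O(\lambda h)$.

Since $w>0$ and $\lambda h\to0$, the sequence $X^{(n)}$ lies in $\Delta$ for small $\lambda$ and attains $\mathrm{OPT}_n$. The projection inequality then shows that every trajectory $W$ satisfies

$$\sum_{t\le n}c_t(W_t)-\mathrm{OPT}_n\ge\sum_{t\le n}\|W_t-X^{(n)}_t\|^2. \tag{11}$$

**The two optima disagree.** By (10), coordinate $j$ of $X^{(h)}$ has mean $z_{1,j}+\frac{h-1}2\xi_j$. Coordinate $j$ of $X^{(2h)}$ is nonincreasing, so its mean over the first $h$ steps is at least its overall mean $z_{1,j}+\frac{2h-1}2\xi_j$. The two means over the first $h$ steps differ by at least $\lambda hL_{ij}/4$.

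By (7) and Cauchy–Schwarz, $x_j^2\le L_{jj}\|x\|^2$ on $V$. Hence

$$\sum_{t\le h}\|X_t^{(h)}-X_t^{(2h)}\|^2\ge\frac{\lambda^2h^3L_{ij}^2}{16L_{jj}}.$$

By the triangle inequality, the right side of (11) is at least a quarter of this for one of the two values of $n$. Since $\lambda^2h^3\to\infty$, we get $\chi(\sigma_\lambda)\to\infty$.

### B.3 Affinely Dependent States

Let $Z=\{W\in\Delta:\Phi(W)=0\}$. Affine dependence and $w>0$ imply that $Z$ has more than one point. Put $f(R)=\min_{W\in Z}W(R)$.

**An ordering with no common minimizer.** We claim that some ordering of the states, with initial segments $R_1\subset\cdots\subset R_{M-1}$, admits no $v\in Z$ such that

$$v(R_k)=f(R_k)\qquad\text{for all }k. \tag{12}$$

The argument is modeled on the greedy description of base polytopes (Edmonds, 1970).

Suppose that every ordering admits such a point. The point is unique, since its partial sums are prescribed. Swapping adjacent states $i,j$ in the ordering changes only one initial segment, so it changes the point by a multiple of $e_i-e_j$. Both points lie in $Z$ and $g_i\ne g_j$, so the multiple is zero.

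All orderings therefore give the same point $v$. Any state can come first, so $v_m=f(\{m\})$ for every $m$. Then $v\le W$ for all $W\in Z$, which forces $Z=\{v\}$. This contradiction proves the claim.

**The word.** Fix an ordering as in the claim and exponents $\frac12<\gamma_1<\cdots<\gamma_{M-1}<1$. The word $\sigma_\lambda$ has $M-1$ phases. Phase $k$ lasts $h_k=\lceil\lambda^{-\gamma_k}\rceil$ steps and cycles through the states outside $R_k$.

At step $s$ of phase $k$, the states outside $R_k$ have age at most $2M$. Those in $R_k$ have age between $s$ and $s+o(h_k)$. Holding a fixed minimizer of $W(R_k)$ over $Z$ through the first $k$ phases therefore costs at most $\frac12\lambda h_k^2(f(R_k)+o(1))$.

Suppose that $\chi(\sigma_\lambda)$ stays bounded along some sequence $\lambda\to0$. Take trajectories that attain it, and write $W^k_s$ for the composition at step $s$ of phase $k$. Since $\lambda h_k^2\to\infty$,

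$$\sum_{s\le h_k}\big[\Phi(W^k_s)+\lambda s\,W^k_s(R_k)\big]\le\tfrac12\lambda h_k^2\big(f(R_k)+o(1)\big).$$

Let $\bar W^k$ be the average of the $W^k_s$ with weights proportional to $s$. Then $\bar W^k(R_k)\le f(R_k)+o(1)$. Each weight is at most $2/h_k$, so convexity also gives $\Phi(\bar W^k)=O(\lambda h_k)\to0$.

The states in $R_k$ are absent from phase $k$ onward, so (1) gives $\bar W^{M-1}(R_k)\le\bar W^k(R_k)$. Any limit point of $\bar W^{M-1}$ thus lies in $Z$ and satisfies (12), a contradiction. Hence $\chi(\sigma_\lambda)\to\infty$, and (b) follows. □

## C Proof of Theorem 2

### C.1 Upper Bound

By (5), the inner product of $g'$ on $V$ equals $\langle Px,y\rangle$, where $P$ is self-adjoint with spectrum in $[1-\epsilon,1+\epsilon]$. Let $W$ be the minimizer in (4), and let $Y\in\Delta$. Put $x=W-w$ and $y=Y-w$. First-order optimality gives

$$\lambda A_t^\top Y\ge\lambda A_t^\top W-2\langle Px,y-x\rangle.$$

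Consequently,

$$
\begin{aligned}
c_t(Y)&\ge\|y\|^2-2\langle Px,y\rangle+2\langle Px,x\rangle+\lambda A_t^\top W\\
&=\|y-Px\|^2+\|x\|^2-\|x-Px\|^2+\lambda A_t^\top W\\
&\ge(1-\epsilon^2)\|x\|^2+\lambda A_t^\top W\ \ge\ (1-\epsilon^2)\,c_t(W).
\end{aligned}
$$

This proves (a), and hence $\rho\le1/(1-\epsilon^2)$.

For a triangle with obtuse angle $\theta$ at $g_3$, put $a=\|g_1-g_3\|x_1$ and $b=\|g_2-g_3\|x_2$. Then $\|x\|^2=a^2+b^2+2ab\cos\theta$, which lies between $(1\pm|\cos\theta|)(a^2+b^2)$. The form $\sin^2\theta\,(a^2+b^2)$ comes from a right triangle and satisfies (5) with $\epsilon=|\cos\theta|$.

### C.2 Sharpness

Fix $\epsilon$ and let $\eta\to0$. Set $\lambda=\delta=\eta^2$, $b=\eta^{-3}$ and $q=\eta^4$. Take

$$g_1=(1/\delta,0),\qquad g_2=\big(-\epsilon,\sqrt{1-\epsilon^2}\big),\qquad g_3=0,\qquad w=e_3.$$

The angle at $g_3$ has cosine $-\epsilon$, so (5) holds with the right triangle above. With $u=W_1/\delta$,

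$$\Phi=u^2-2\epsilon uW_2+W_2^2.$$

The stream starts at state 3 and has the following transitions:

- From 3, it moves to 1.
- From 1, it moves to 2 with probability $q$, and otherwise to 3.
- From 2, it moves to 3 with probability $1/b$, and otherwise stays.

A *cycle* begins at each visit to 3. It contains an $s$-th visit to state 2 with probability $q(1-1/b)^{s-1}$.

**One step of lookahead.** Hold $e_3$, except in cycles that visit state 2. In such a cycle, move to $\epsilon\delta e_1+(1-\epsilon\delta)e_3$ at state 1, and hold $\epsilon\delta e_1+(1-\epsilon\delta)e_2$ while in state 2. The $s$-th visit to state 2 costs at most $1-\epsilon^2+2\delta+\lambda+\lambda\delta s$. The expected cost of a cycle is therefore at most

$$3\lambda+q+qb\,(1-\epsilon^2+2\delta+\lambda+\lambda\delta b)=(1-\epsilon^2)\eta+O(\eta^2).$$

**Online policies.** Let $u_0$ be the value of $u$ chosen at state 1. That step costs at least $(1-\epsilon^2)u_0^2$. During the following run of state 2, constraint (1) gives $u\le u_0$. If $s\ge2/\lambda$, the $s$-th step of this run costs at least

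$$W_2^2-2u_0+2(1-W_2)\ge1-2u_0.$$

Given the history up to the choice of $u_0$, the expected number of such steps is

$$\beta=qb(1-1/b)^{\lceil2/\lambda\rceil-1}=\eta-O(\eta^2).$$

The conditional expected cost of the cycle is thus at least

$$(1-\epsilon^2)u_0^2+\beta(1-2u_0)\ge\beta-\frac{\beta^2}{1-\epsilon^2}=\eta-O(\eta^2).$$

Both policies see cycles at the rate $1/(2+qb)$. The lower bounds charged to visits to state 2 are at most one per step, so truncating the last cycle loses at most $b$ in expectation. This vanishes in the long-run average. Hence $\rho\ge1/(1-\epsilon^2)-O(\eta)$. □

## D Proof of Theorem 3

### D.1 Upper Bound

Let $c^\circ$ be the minimum in (6). Read the stream backward from time $t$ and extend it to an infinite i.i.d. sequence. If $T_m$ is the first position of $m$ in this sequence, then $A_{t,m}=\min(T_m,t+1)$. Thus $\mathbb EA_{t,m}\le1/\pi_m$, and the constant policy has $J\le c^\circ$.

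Put $U_t=\min_m\pi_mA_{t,m}$. The current state has age one, so $U_t\le1$. For every $W\in\Delta$,

$$c_t(W)\ge U_t\Big(\Phi(W)+\lambda\sum_mW_m/\pi_m\Big)\ge U_t\,c^\circ.$$

By monotone convergence, $J_{\rm cl}\ge c^\circ\,\mathbb E\min_m\pi_mT_m$.

Attach the sequence, as labels, to the arrival times $\Gamma_1<\Gamma_2<\cdots$ of an independent unit-rate Poisson process. By Poisson splitting, the variables $\pi_m\Gamma_{T_m}$ are independent standard exponentials. Given the labels, their means are $\pi_mT_m$. The minimum is concave, so Jensen's inequality yields

$$\mathbb E\min_m\pi_mT_m\ge\mathbb E\min_m\pi_m\Gamma_{T_m}=\frac1M.$$

This proves (a).

### D.2 Lower Bound

Let $K=M-2$ and $p\to0$. Constants in $O(\cdot)$ depend only on $K$. There are $K$ *rare* states $1,\ldots,K$, each of probability $p$, and two states $-$ and $+$, each of probability $(1-Kp)/2$. Set $\lambda=p$, $B=p^{-5/8}$ and

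$$g_k=(kB,0),\qquad g_-=(-B/p,\,0),\qquad g_+=(B/p,\,p^{-9/8}).$$

Choose $w$ supported on $\{1,-\}$ with $\sum_mw_mg_m=0$. Sums over $k$ below range over the rare states. Define

$$s=\sum_kW_k,\quad x=\sum_kkW_k,\quad y=\sum_kk^2W_k,\quad u=\frac{W_-}p,\quad v=\frac{W_+}p,\quad r=x-u+v.$$

Then $\Phi=p^{-5/4}r^2+p^{-1/4}v^2$.

The idea is that switching freely between rare states requires a reserve $v$. Holding this reserve permanently is too expensive, but a clairvoyant can build it just before it is needed.

**A clairvoyant pays at most $1/K+o(1)$.** Define two compositions with $r=0$ for each rare state $k$:

- $X_k$ is supported on $\{k,-\}$, with $W_k=1/(1+kp)$ and $u=kW_k\le K$.
- $Y_k$ is supported on $\{k,-,+\}$, with $W_k=(1-2Kp)/(1-kp)$, $u=K$ and $v=K-kW_k$.

The segment from $X_k$ to $Y_k$ has $\ell_1$ length $O(p)$. Along it, $r=0$, $v\le K$, and $W_k$ decreases. When the rare state $k$ arrives, the move from any $Y_l$ to $X_k$ is feasible.

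Let $N=\lceil p^{-1/2}\rceil$. Split the $10N$ steps before a rare arrival into $5N$ consecutive pairs. Call the arrival *good* if these steps contain no rare state and at least $N$ of the pairs read $(-,+)$. Since $Np\to0$, the law of large numbers shows that an arrival after time $10N$ is good with probability $1-o(1)$.

The policy starts at $X_1$. Before each good arrival of a state $k$, it walks from its current point $X_l$ to $Y_l$ in $N$ equal moves, applying Lemma 1 on one pair $(-,+)$ per move. At the arrival it jumps to $X_k$. At all other times it keeps its composition.

The $N$ intermediate points of a walk lie within $O(p/N)$ of the segment, so they have $|r|=O(1/N)$ and $v=O(1)$. The total bias of one walk is therefore

$$O\big(p^{-5/4}/N+Np^{-1/4}\big)=O(p^{-3/4}).$$

Walks occur at rate at most $Kp$, so the average bias is $O(p^{1/4})$.

The buffer always contains exactly one rare state. If the latest rare arrival was good, the age of that state is $\min_kA_{t,k}$, which has mean at most $1/(Kp)$. For all large $t$, the complementary event has probability $o(1)$. Since $\mathbb E(\sum_kA_{t,k})^2=O(p^{-2})$, Cauchy–Schwarz bounds its contribution to the expected age by $o(1/p)$. The states $\pm$ contribute $O(1)$. Multiplying by $\lambda=p$ gives $J_{\rm cl}\le1/K+o(1)$.

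**An online policy evicts little rare data.** Consider an online policy with $J<2$. A bar denotes the average of expectations over $t\le H$, and we omit terms that vanish as $H\to\infty$ for fixed $p$. Then

$$\overline{r^2}\le2p^{5/4},\qquad\overline{v^2}\le2p^{1/4}.$$

Since $1-s=p(u+v)$ and $u\le K+v+|r|$, we also have $\bar s=1-O(p)$.

Let $d_{t,k}=(W_{t-1,k}-W_{t,k})\mathbf 1\{m_t\ne k\}\ge0$ and $d_t=\sum_kd_{t,k}$. If $m_t=\pm$, then $d_t\le y_{t-1}-y_t$. If $m_t=k$ is rare, then

$$d_t\le\sum_{l=1}^K(l-k)^2(W_{t-1,l}-W_{t,l})=(y_{t-1}-y_t)+2k(x_t-x_{t-1})-k^2(s_t-s_{t-1}).$$

At such a step, $u$ and $v$ cannot increase. Hence $s_t\ge s_{t-1}$ and $x_t-x_{t-1}\le|r_t|+|r_{t-1}|+v_{t-1}$. In all cases,

$$d_t\le y_{t-1}-y_t+2K\,\mathbf 1\{m_t\text{ rare}\}\big(|r_t|+|r_{t-1}|+v_{t-1}\big).$$

The differences of $y$ telescope. Because the policy is online, $m_t$ is independent of $(r_{t-1},v_{t-1})$. Applying Cauchy–Schwarz to the term with $r_t$ gives

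$$\bar d\le2K\Big(\sqrt{Kp\,\overline{r^2}}+Kp\big(\overline{|r|}+\bar v\big)\Big)=O(p^{9/8}).$$

**An online policy pays at least $1-o(1)$.** In a maximal run of $\tau\ge1$ steps without state $k$, its ages are $2,\ldots,\tau+1$ and the amounts $d_{t,k}$ sum to at most one. Over this run,

$$\sum_td_{t,k}A_{t,k}^2\le(\tau+1)^2\le2\sum_tA_{t,k}.$$

Thus $\overline{\sum_kd_kA_k^2}\le2K/p$. By Cauchy–Schwarz,

$$\overline{\textstyle\sum_kd_kA_k}\le\sqrt{2K\bar d/p}=O(p^{1/16}). \tag{13}$$

Finally, let $a_t=\sum_kW_{t,k}A_{t,k}$. The age recursion (2) gives

$$a_t\ge\sum_k\mathbf 1\{m_t\ne k\}\,W_{t-1,k}(A_{t-1,k}+1)-\sum_kd_{t,k}A_{t,k}.$$

Take expectations, using once more that $m_t$ is independent of the past. Since $\mathbb Ea_t\le K/p$, averaging over $t$ and applying (13) yields

$$\bar a\ge(1-p)(\bar a+\bar s)-O(p^{1/16}).$$

Therefore $\lambda\bar a=p\bar a\ge1-O(p^{1/16})$, and $J_{\rm on}\ge1-o(1)$. Combining the two estimates gives $\rho\ge K-o(1)=M-2-o(1)$. □
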